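# Approximating global Stackelberg prices in monotone generalized games: the optimal exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the globally optimal revenue a price-setting leader can secure efficiently. The followers play a monotone game with compact polyhedral constraints, possibly coupled, and the admissible prices form a compact convex set containing zero. The answer depends on the sector angle $\varphi\in[0,\pi/2]$ of the Jacobian of the followers' pseudo-gradient, which is zero for convex potential games. It also depends on the factor $H$ that the leader could gain by reneging on its optimal prices. We give a two-layer algorithm that solves $O(\log H)$ monotone Nash equilibrium problems. For quadratic costs and fixed $\varphi<\pi/2$, its approximation factor is $O((\log H)^{1+2\varphi/\pi}\log\log H)$. For smooth costs it is $O(H^{\sin\varphi}(\log H)^{1-\sin\varphi})$, up to an additive tolerance. Unless P = NP, both exponents, $1+2\varphi/\pi$ and $\sin\varphi$, are optimal among polynomial-time algorithms.

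## I. Introduction

Many hierarchical decision problems in energy and transportation are pricing problems. A leader posts prices, a population of followers settles at an equilibrium subject to shared constraints, and the leader collects their payments. The leader then faces a mathematical program with equilibrium constraints, which is nonconvex even when the followers' game is easy to solve.

For this reason, scalable methods aim at local solutions. Fabiani, Tajeddini, Kebriaei and Grammatico [1] relax the complementarity conditions of a quadratic aggregative game and apply sequential convex approximation, with a revenue-maximizing retailer as their case study. Later methods differentiate through the equilibrium [2], [3]. These works do not compare the resulting payoff with the global optimum, and a local solution can be arbitrarily poor (Example 1). Exact global optimization is NP-hard even with one price [4].

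Global guarantees are known when the followers solve optimization problems. A logarithmic approximation for toll setting was given in [5]. Trying a geometric sequence of uniform prices gives logarithmic guarantees in combinatorial models [6], [7]. The closest work to ours is [8], which extends this to a follower with a continuous cost and proves tightness and hardness results. The uniform-price arguments bound revenue by consumer surplus, the integral of demand along a price path. For a game without a potential, this integral depends on the path and the argument fails. General reformulations of multi-follower problems as bilevel programs [9] do not preserve the pricing structure.

We determine what this failure costs. Asymmetry is measured by a sector angle $\varphi$, and a related measure was used for the price of anarchy in [10]. Under the standing assumptions of §II, and up to constants depending only on $\varphi$, we obtain the following approximation factors.

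| Followers' game | Achieved | NP-hard |
|---|---|---|
| $\varphi=0$ (potential) | $\log H$ | $\log H$ |
| quadratic costs, $0<\varphi<\pi/2$ | $(\log H)^{1+2\varphi/\pi}\log\log H$ | $(\log H)^{1+2\varphi/\pi}$ |
| smooth costs, $0<\varphi<\pi/2$ | $H^{\sin\varphi}(\log H)^{1-\sin\varphi}$ | $H^{\sin\varphi}$ |
| $\varphi=\pi/2$ (monotone) | $H$ | $H$ |

The first row is a variant of the results in [6]–[8]. To our knowledge, the other rows are new. Our contributions are as follows:

- We give a two-layer algorithm in which the leader plays simultaneous-move games with shrinking price sets and needs only the aggregate demand (§III-A).
- We prove the guarantees in the table, with an additive tolerance when the inner problems are solved inexactly. They hold at every follower equilibrium induced by the returned price and need no constraint qualification. The numbers of followers, prices and constraints enter only through $\varphi$ and $H$ (§III-B to §III-D).
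- We prove the hardness results for every fixed, sufficiently large $H$ (§IV).

### Notation

We write $\log$ for the binary logarithm, $\mathbf 1$ for the vector of ones and $[\ell]=\{1,\dots,\ell\}$. An *interval* is a set of consecutive integers. For real square matrices, $M_s=(M+M^\top)/2$, $M_a=(M-M^\top)/2$ and $\langle W,M\rangle=\mathrm{tr}(W^\top M)$. The symbol $c_\varphi$ denotes a positive constant that depends only on $\varphi$ and may change between occurrences.

## II. Mathematical setup

### A. Stackelberg pricing game

A leader posts a price vector $y\in\mathcal Y\subset\mathbb R^{n_0}$. Each follower $i\in[N]$ then solves

$$\min_{x_i\in\mathcal X_i}\ J_i(x_i,x_{-i})+x_i^\top C_iy\quad\text{s.t.}\quad Ax\le b.$$

Let $\Theta=\{x\in\prod_i\mathcal X_i\mid Ax\le b\}$, $C=\mathrm{col}(C_i)$ and $F(x)=\mathrm{col}(\nabla_{x_i}J_i(x))$. The aggregate demand is $C^\top x$, and its entries may have either sign.

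**Standing Assumption 1.** The set $\mathcal Y$ is compact and convex and contains $0$. The set $\Theta$ is a nonempty polytope. Each $J_i$ is convex in $x_i$, and $F$ is continuously differentiable near $\Theta$. □

Quadratic costs, such as the aggregative ones in [1, Eq. (4)], give an affine $F$. As in [1], the followers play a variational generalized Nash equilibrium (v-GNE), that is, an element of

$$\mathcal S(y)=\{x\in\Theta\mid (F(x)+Cy)^\top(z-x)\ge0\ \ \forall z\in\Theta\}.\tag{1}$$

This set is nonempty [11, Cor. 2.2.5], and the graph of $\mathcal S$ is closed. Hence the optimal revenue

$$R^*=\max\{x^\top Cy\mid y\in\mathcal Y,\ x\in\mathcal S(y)\}$$

is attained. A maximizer $(y^*,x^*)$ is a Stackelberg equilibrium (SE), and a local maximizer is a local SE. We also use the convex, nonnegative function

$$P(x)=\max_{y\in\mathcal Y}x^\top Cy,$$

which is the revenue of a leader who may reprice after the followers have chosen $x$.

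**Standing Assumption 2.** We have $R^*>0$, and $P(x^*)\le HR^*$ for some SE $(y^*,x^*)$ and some known $H\ge4$. □

We call $P(x^*)/R^*$ the *reneging ratio*. It is at most $\max_\Theta P/R^*$. If $\mathcal Y=[0,\bar p]^{n_0}$ and demands are nonnegative, it equals the price cap divided by the average price paid at the SE.

**Example 1.** Take one follower with $x\in[1,4]$ and $J(x)=\delta x^2/4-2\delta x$, where $0<\delta<1/2$. Let $C=1$ and $\mathcal Y=[0,1]$. The response is $x=\max\{1,4-2y/\delta\}$. The price $y=\delta$ gives a strict local SE with revenue $2\delta$, whereas $R^*=1$ and the reneging ratio is $1$. □

### B. The asymmetry angle

**Definition 1.** Let $\varphi\in[0,\pi/2]$. A real square matrix $M$ is *$\varphi$-sectorial* if, for every complex vector $z$, the number $z^*Mz$ is zero or has argument in $[-\varphi,\varphi]$. □

**Standing Assumption 3.** The game *has angle $\varphi$*: the Jacobian $\nabla F(x)$ is $\varphi$-sectorial for every $x\in\Theta$. □

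In particular, $F$ is monotone on $\Theta$. Angle $0$ means that the Jacobian is symmetric positive semidefinite, and angle $\pi/2$ only requires $(\nabla F)_s\succeq0$. Every game with $(\nabla F)_s\succ0$ on $\Theta$ has an angle below $\pi/2$.

Sectoriality is preserved by sums, by transposition and by $M\mapsto Z^\top MZ$. For $\varphi<\pi/2$, it is equivalent to $M_s\succeq0$ and $\tan\varphi\,M_s\pm iM_a\succeq0$. We need three standard consequences.

**Lemma 1.** Let $M$ be $\varphi$-sectorial with $\varphi<\pi/2$.

(i) If $M$ is $2\times2$, then $\det M\ge0$ and $|M_{12}-M_{21}|\le2\sin\varphi\sqrt{\det M}$.

(ii) For all real $u,v$, we have $|u^\top Mv|\le\sec\varphi\,\sqrt{(u^\top Mu)(v^\top Mv)}$.

(iii) If $W$ is $\psi$-sectorial with $\psi<\pi/2$, then $\langle W,M\rangle\ge(1-\tan\varphi\tan\psi)\langle W_s,M_s\rangle$. □

*Proof.* In the $2\times2$ case, write the diagonal entries as $m_1,m_2$ and the others as $h\pm k$. Then $h^2\le m_1m_2$, and $\det(\tan\varphi\,M_s+iM_a)\ge0$ reads

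$$k^2\le\tan^2\varphi\,(m_1m_2-h^2).$$

Since $\det M=m_1m_2-h^2+k^2$, this gives (i). By Cauchy–Schwarz it also gives $|h|+|k|\le\sec\varphi\sqrt{m_1m_2}$. Applying this to $[u\ v]^\top M[u\ v]$ proves (ii).

For (iii), the product of $\tan\psi\,W_s+iW_a$ and $\tan\varphi\,M_s+iM_a$ has nonnegative trace. Thus $\langle W_a,M_a\rangle\ge-\tan\varphi\tan\psi\,\langle W_s,M_s\rangle$. Add $\langle W_s,M_s\rangle$ to both sides. ∎

## III. Global revenue guarantees via capped Nash equilibria

### A. A two-layer algorithm

For $s>0$, the *capped game* is the game in which the leader chooses $y\in s\mathcal Y$ at the same time as the followers choose $x$. Its equilibria are the solutions of the variational inequality on $s\mathcal Y\times\Theta$ with the monotone operator

$$(y,x)\mapsto(-C^\top x,\ F(x)+Cy).\tag{2}$$

For $s=1$, they are the rest points of the naive scheme in [1, Alg. 3], where the leader responds to the last observed profile. An equilibrium $(y_s,x_s)$ exists and satisfies $x_s\in\mathcal S(y_s)$ and $x_s^\top Cy_s=sP(x_s)$. Consequently,

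$$F(x_s)^\top(z-x_s)+sP(z)-sP(x_s)\ge0\qquad\forall z\in\Theta.\tag{3}$$

> **Algorithm 1: Two-layer computation of an approximate SE**
>
> **Initialization:** a tolerance $\varepsilon\ge0$ and $K=\lceil\log(16H)\rceil$.
>
> **(S1)** For $k=0,\dots,K$, set $s_k=2^{-k}$ and compute $(y^k,x^k)\in s_k\mathcal Y\times\Theta$ such that
> $$F(x)^\top(x-x^k)+x^\top Cy^k-s_kP(x^k)\ge-\varepsilon\qquad\forall x\in\Theta.\tag{4}$$
> **(S2)** Select an index $k$ attaining $\rho=\max_ks_kP(x^k)$.
>
> **(S3)** Return $\hat y=y^k/2$.

Condition (4) says that the dual (Minty) gap of the capped game is at most $\varepsilon$. By monotonicity, an exact equilibrium satisfies it with $\varepsilon=0$. The geometric search follows [6], [7]. The discount in (S3) is a standard device in algorithmic pricing, usually attributed to Nisan (see [12]).

Throughout this section, let $\bar\rho=4\rho+2\varepsilon$.

**Lemma 2.** The following statements hold.

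(i) Every $x\in\mathcal S(\hat y)$ satisfies $x^\top C\hat y\ge\bar\rho/8-2\varepsilon$.

(ii) Let $s\in[1/(8H),2]$, $\eta\ge0$ and $x\in\Theta$. If $F(x)^\top(z-x)+sP(z)-sP(x)\ge-\eta$ for all $z\in\Theta$, then $sP(x)\le\bar\rho+2\eta$. □

*Proof.* (i) For the selected $k$, add (4) to $(F(x)+Cy^k/2)^\top(x^k-x)\ge0$. Since $(x^k)^\top Cy^k\le s_kP(x^k)=\rho$, we obtain $x^\top C\hat y\ge\rho/2-\varepsilon\ge\bar\rho/8-2\varepsilon$.

(ii) Choose $k$ with $2s_k\le s\le4s_k$. Add (4) to the hypothesis at $z=x^k$ and use $x^\top Cy^k\le s_kP(x)$. This gives $(s-s_k)(P(x)-P(x^k))\le\varepsilon+\eta$. Hence $sP(x)\le4\rho+2(\varepsilon+\eta)$. ∎

It remains to bound $R^*$ by a multiple of $\bar\rho$.

### B. Analysis for quadratic costs

For $\alpha\in[0,1)$, let $c_j=\prod_{i=1}^j\frac{i-1+\alpha}{i}$ be the Taylor coefficients of $(1-w)^{-\alpha}$. Let $W_\alpha$ be the $\ell\times\ell$ lower triangular matrix with entries $c_{k-l}$ for $k\ge l$. This classical fractional summation matrix is used in both the upper and the lower bound.

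**Lemma 3.** The matrix $W_\alpha$ is $(\alpha\pi/2)$-sectorial, and $\alpha\ell^{\alpha-1}\le c_j\le1$ for $0\le j<\ell$. □

*Proof.* For $0<r<1$ and complex $z$,

$$\sum_{l\le k}r^{k-l}c_{k-l}\bar z_kz_l=\frac1{2\pi}\int_{-\pi}^{\pi}(1-re^{i\omega})^{-\alpha}\Big|\sum_kz_ke^{ik\omega}\Big|^2d\omega.$$

The integrand lies in the sector of half-angle $\alpha\pi/2$, so letting $r\to1$ proves sectoriality. Clearly $c_j\le c_0=1$. For $i\ge2$, Bernoulli's inequality gives $1-(1-\alpha)/i\ge(1-1/i)^{1-\alpha}$. Therefore $c_j\ge\alpha j^{\alpha-1}$ for $j\ge1$. ∎

For an $\ell\times\ell$ matrix $M$ and an interval $I\subseteq[\ell]$, define the full and the triangular sums

$$\Sigma(I)=\sum_{k,l\in I}M_{kl},\qquad\Delta(I)=\sum_{k,l\in I,\ l\le k}M_{kl}.$$

The next lemma replaces the consumer surplus argument. The same relation between an angle and an exponent occurs in the Keldysh–Lidskii theory of sectorial operators [13], although we use no result from that theory.

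**Lemma 4.** Let $M$ be $\varphi$-sectorial, let $2\varphi/\pi<\beta<1$, and suppose that $\Delta(I)\le\gamma|I|$ for every interval $I$. Set

$$\kappa=\frac{2}{(1-\beta)\,(1-\tan\varphi\cot(\beta\pi/2))}.$$

Then $\Sigma(I)\le\kappa\gamma|I|^{1+\beta}$ for every interval $I$. If $\ell$ is a power of two, then also

$$-\Delta([\ell])\le\frac{\sec\varphi}{2(2^\beta-1)}\,\kappa\gamma\,\ell^{1+\beta}.\qquad\square$$

*Proof.* Principal submatrices on intervals inherit the hypotheses, so it suffices to prove the first claim for $I=[\ell]$. Let $\alpha=1-\beta$ and $W=W_\alpha$.

Draw $t$ from the $\mathrm{Beta}(\alpha,1-\alpha)$ distribution, whose moments are $\mathbb E\,t^j=c_j$. Given $t$, cut each of the $\ell-1$ gaps of $[\ell]$ independently with probability $1-t$. This partitions $[\ell]$ into random intervals $B$. Two indices $k,l$ lie in the same interval with probability $c_{|k-l|}$. Hence

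$$\langle W,M\rangle=\mathbb E\sum_B\Delta(B)\le\gamma\ell.$$

Let $\mathbf 1_B$ be the indicator vector of $B$. No cut occurs with probability $c_{\ell-1}$, so

$$2W_s=\mathrm{Id}+\mathbb E\sum_B\mathbf 1_B\mathbf 1_B^\top\succeq c_{\ell-1}\mathbf 1\mathbf 1^\top.$$

Since $M_s\succeq0$, Lemma 3 gives $\langle W_s,M_s\rangle\ge\frac12(1-\beta)\ell^{-\beta}\,\Sigma([\ell])$. Lemma 1(iii) with $\psi=(1-\beta)\pi/2$ now proves the first claim.

For the second claim, note that the diagonal of $M$ is nonnegative. The strictly lower triangle splits into blocks $I'\times I$, where $I$ and $I'$ are the two halves of a dyadic interval. For each $j\in[\log\ell]$ there are $2^{j-1}$ such blocks of side $\ell/2^j$. By Lemma 1(ii) and the first claim, the entries of each block sum to at least $-\sec\varphi\,\kappa\gamma(\ell/2^j)^{1+\beta}$. Summing over $j$ gives the result. ∎

**Proposition 1.** If $F$ is affine and $0<\varphi<\pi/2$, then

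$$R^*\le c_\varphi(\log H)^{1+2\varphi/\pi}(\log\log H)\,\bar\rho.\qquad\square$$

*Proof.* Write $F(x)=Qx+q$. Let $\ell$ be the smallest power of two with $\ell\ge\log(2H)$. For $k=0,\dots,\ell$, let $t_k=(2H)^{k/\ell-1}$, so that $t_0=1/(2H)$, $t_\ell=1$ and $t_k\le2t_{k-1}$.

Let $z_k$ be the followers' profile at an exact equilibrium of the game with cap $t_k$, and put $P_k=P(z_k)$. Lemma 2(ii) gives $t_kP_k\le\bar\rho$. Adding two instances of (3) and using monotonicity shows that $P_k$ is nonincreasing in $k$. With $d_k=z_k-z_{k-1}$, inequality (3) then yields

$$F(z_i)^\top(z_j-z_i)\ge0\quad(i<j),\qquad F(z_k)^\top d_k\le t_kP_{k-1}\le2\bar\rho.$$

The matrix with entries $M_{kl}=d_k^\top Qd_l$ is $\varphi$-sectorial. Let $I=\{i+1,\dots,j\}$. Since $F(z_i)=F(z_k)-Q\sum_{i<l\le k}d_l$ for $k\in I$, we obtain

$$0\le F(z_i)^\top(z_j-z_i)=\sum_{k\in I}F(z_k)^\top d_k-\Delta(I)\le2\bar\rho|I|-\Delta(I).\tag{5}$$

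Thus Lemma 4 applies with $\gamma=2\bar\rho$.

We now compare with the SE. Put $u=x^*-z_0$ and $e=z_\ell-z_0$. Testing (1) for $(y^*,x^*)$ at $z_\ell$ gives

$$R^*\le P_\ell+F(x^*)^\top(e-u)\le\bar\rho+F(z_0)^\top e-F(z_0)^\top u+(e-u)^\top Qu.$$

We bound the last three terms:

- By (5), $F(z_0)^\top e\le2\bar\rho\ell-\Delta([\ell])$.
- By (3), $-F(z_0)^\top u\le t_0P(x^*)\le R^*/2$.
- By Lemma 1(ii) and completing the square, $(e-u)^\top Qu\le\frac14\sec^2\varphi\;e^\top Qe=\frac14\sec^2\varphi\;\Sigma([\ell])$.

Let $\beta_0=2\varphi/\pi$. Lemma 4 now gives $R^*\le c_\varphi\kappa\,\ell^{1+\beta}\bar\rho$ for every $\beta\in(\beta_0,1)$.

Choose $\beta=\beta_0+(1-\beta_0)/(2\log\ell)$. Then $\ell^{\beta-\beta_0}\le2$ and $1-\beta\ge(1-\beta_0)/2$. Moreover,

$$1-\tan\varphi\cot\frac{\beta\pi}2=\frac{\sin((\beta-\beta_0)\pi/2)}{\cos\varphi\,\sin(\beta\pi/2)}\ge\beta-\beta_0.$$

Hence $\kappa\le8\log\ell/(1-\beta_0)^2$. The claim follows from $\ell\le3\log H$. ∎

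### C. Analysis for smooth costs

For nonlinear $F$, no single matrix relates distant equilibria. We instead reduce the game to a planar demand system and apply Green's formula with a weight adapted to $\varphi$.

**Proposition 2.** For every $\varphi\in[0,\pi/2]$,

$$R^*\le5\,(8H)^{\sin\varphi}\,\big(\ln(1+8H)\big)^{1-\sin\varphi}\,\bar\rho.\qquad\square$$

*Proof.* Let $G(x)=\max\{0,x^\top Cy^*\}$. This function is convex, with $0\le G\le P$ and $G(x^*)=R^*$. By (1),

$$F(x^*)^\top(z-x^*)+G(z)-R^*\ge0\qquad\forall z\in\Theta.\tag{6}$$

If $\varphi=\pi/2$, take $s=1/(2H)$ and add (3) at $z=x^*$ to (6) at $z=x_s$. Monotonicity gives $P(x_s)\ge G(x_s)\ge R^*-sP(x^*)\ge R^*/2$. Lemma 2(ii) then yields $R^*\le4H\bar\rho$. If $\Theta$ is a singleton, then $R^*=\rho$. We may therefore exclude both cases and set

$$a=\frac1{1-\sin\varphi}\ge1,\qquad\tau=\frac1{8H}.$$

*Step 1: a smooth planar demand system.* Passing to coordinates on the affine hull of $\Theta$ preserves sectoriality, so assume that $\Theta$ has interior points. Fix $\eta>0$. Convolve $P$ and $G$ with the same sufficiently narrow symmetric mollifier and add $\eta/2$. This gives smooth convex functions with

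$$0<G_\eta\le P_\eta,\qquad0\le P_\eta-P\le\eta,\qquad0\le G_\eta-G\le\eta.$$

Let $h$ be the logarithmic barrier of $\Theta$, multiplied by $\eta$ and divided by the number of facets. Then $\nabla^2h\succ0$, and $\nabla h(x)^\top(z-x)\le\eta$ for interior $x$ and all $z\in\Theta$.

For $(t,u)\in[0,1]^2$, let $x(t,u)$ be the interior point that solves

$$F(x)+(\tau+t)\nabla P_\eta(x)+u\nabla G_\eta(x)+\nabla h(x)=0.\tag{7}$$

The left side is a maximal monotone operator with bounded domain, so a solution exists [14, Ch. 12]. It is unique by strict monotonicity. The Jacobian $\Lambda$ of the left side is $\nabla F$ plus a symmetric positive definite matrix, and so is nonsingular and $\varphi$-sectorial. By the implicit function theorem, $x(t,u)$ is continuously differentiable.

Define $p(t,u)=P_\eta(x(t,u))$ and $g(t,u)=G_\eta(x(t,u))$, so that $0<g\le p$. With $B=[\nabla P_\eta\ \ \nabla G_\eta]$ and $Z=\Lambda^{-1}B$, differentiating (7) gives

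$$-\begin{bmatrix}p_t&p_u\\ g_t&g_u\end{bmatrix}=B^\top\Lambda^{-1}B=Z^\top\Lambda^\top Z.\tag{8}$$

This matrix is $\varphi$-sectorial. Denoting its determinant by $D$, Lemma 1(i) gives

$$|p_u-g_t|\le2\sin\varphi\,\sqrt D.\tag{9}$$

*Step 2: boundary estimates.* By (7) and convexity, $x=x(t,u)$ satisfies, for all $z\in\Theta$,

$$F(x)^\top(z-x)+(\tau+t)(P(z)-P(x))+u(G(z)-G(x))\ge-4\eta.\tag{10}$$

For $u=0$, Lemma 2(ii) therefore gives

$$(\tau+t)\,p(t,0)\le\bar\rho+10\eta\qquad(0\le t\le1).\tag{11}$$

For $(t,u)=(\tau,\frac12)$, add (10) at $z=x^*$ to (6) at $z=x$. Monotonicity gives $\frac12G(x)\ge\frac12R^*-2\tau P(x^*)-4\eta$. Hence

$$g(\tau,\tfrac12)\ge R^*/2-8\eta.\tag{12}$$

*Step 3: Green's formula.* Let $\Psi(t,g)=(tg)^a$. Denote its partial derivatives by $\Psi_1,\Psi_2,\Psi_{11},\dots$, all evaluated at $(t,g(t,u))$. For $t>0$ the first and second derivatives are nonnegative, and the choice of $a$ gives

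$$\sqrt{\Psi_{11}\Psi_{22}}=\frac{a-1}{a}\,\Psi_{12}=\sin\varphi\;\Psi_{12}.$$

Consider the form $\omega=\Psi_2\,dp-\Psi_1\,du$ on the $(t,u)$-plane. Its exterior derivative is

$$d\omega=\big[\Psi_{12}(p_u-g_t)-\Psi_{11}-\Psi_{22}D\big]\,dt\wedge du.$$

The bracket is nonpositive, because (9) bounds its first term by $2\sqrt{\Psi_{11}\Psi_{22}D}\le\Psi_{11}+\Psi_{22}D$.

Apply Green's formula to the triangle with vertices $O=(0,0)$, $O_1=(1,0)$ and $O_2=(\tau,\frac12)$:

$$\int_{OO_1}\omega\le\int_{OO_2}\omega+\int_{O_2O_1}\omega.\tag{13}$$

To justify this, first remove the tip $\{t<\delta\}$ and approximate $p$ in $C^1$ by smooth functions. Then let $\delta\to0$, using that $\omega$ is continuous on the closed triangle.

Parametrize each side by $t$, and let a dot denote differentiation along it. On a side of slope $\mu$, sectoriality of (8) gives $\dot p+\mu\dot g\le0$. The integrand on that side therefore satisfies

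$$\Psi_2\dot p-\mu\Psi_1\le-\mu(\Psi_1+\Psi_2\dot g)=-\mu\dot\Psi.$$

The side $OO_2$ has slope $1/(2\tau)$, and $O_2O_1$ has slope in $(-1,0)$. Thus

$$\int_{OO_2}\omega\le-\tfrac12\tau^{a-1}g(\tau,\tfrac12)^a,\qquad\int_{O_2O_1}\omega\le g(1,0)^a\le p(1,0)^a.$$

On $OO_1$ we have $p_t\le0$ and $g\le p$. Integration by parts gives

$$\int_{OO_1}\omega\ge\int_0^1a\,t^ap^{a-1}p_t\,dt=p(1,0)^a-a\int_0^1t^{a-1}p(t,0)^a\,dt.$$

Substituting these bounds in (13) and using (11), we find

$$\tfrac12\tau^{a-1}g(\tau,\tfrac12)^a\le a\int_0^1t^{a-1}p(t,0)^a\,dt\le a(\bar\rho+10\eta)^a\ln(1+1/\tau).$$

Insert (12), let $\eta\to0$ and take $a$-th roots. Since $(2a)^{1/a}\le e^{2/e}<5/2$, the claim follows. ∎

### D. The approximation guarantee

**Theorem 1.** Under Standing Assumptions 1–3, the price $\hat y\in\mathcal Y$ returned by Algorithm 1 satisfies

$$x^\top C\hat y\ge\frac{R^*}{\Gamma}-2\varepsilon\qquad\text{for every }x\in\mathcal S(\hat y),$$

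with the following factors.

(i) In general, $\Gamma=40\,(8H)^{\sin\varphi}(\ln(1+8H))^{1-\sin\varphi}$.

(ii) If $F$ is affine and $0<\varphi<\pi/2$, one may take $\Gamma=c_\varphi(\log H)^{1+2\varphi/\pi}\log\log H$.

If $F$ is affine, $\mathcal Y$ and $\Theta$ are given by linear inequalities, and all data are rational, then the algorithm can be run with $\varepsilon=0$ in time polynomial in the input length and $\log H$. □

*Proof.* The bounds follow from Lemma 2(i) and Propositions 1 and 2. In the affine case, each capped game is a monotone affine variational inequality over a polytope. Minimizing its complementarity gap subject to the linear KKT conditions is a convex quadratic program, which can be solved exactly in polynomial time [15]. Evaluating $P$ is a linear program. ∎

**Remark 1.** For nonlinear $F$, the averaged extragradient method attains (4) in $O(Ld^2/\varepsilon)$ iterations, where $L$ is a Lipschitz constant of (2) and $d$ is the diameter of $\mathcal Y\times\Theta$ [16]. Each inner problem is an ordinary monotone generalized Nash problem, in which the leader needs only $C^\top x$. Overestimating $H$ adds stages but does not weaken the guarantee, since Lemma 2 remains valid for the smaller value. □

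**Remark 2.** Large aggregative games can be close to potential games in the sense needed here. Let $J_i=f_i(x_i)+\nabla\Phi(\bar x)^\top x_i$ with $\bar x=\frac1N\sum_jx_j$. Suppose that $\nabla^2f_i\succeq\mu\,\mathrm{Id}$ with $\mu>0$, that $\|x_i\|\le r$, and that $\Phi$ is convex and $C^3$ with third derivative bounded by $L_3$. Then $\nabla F$ is a symmetric matrix $\succeq\mu\,\mathrm{Id}$ plus a matrix with blocks $N^{-2}\nabla^3\Phi(\bar x)[x_i]$, whose norm is at most $L_3r/N$. For $N\ge(L_3r/\mu)\log H$, we may thus take $\sin\varphi=L_3r/(\mu N)$, and Theorem 1(i) gives $\Gamma=O(\log H)$. □

## IV. Optimality of the exponents

### A. Hiding two goods in a formula

We start from games with two goods, in which high revenue requires the first good to be more expensive than the second. We then make it NP-hard to post such prices.

**Definition 2.** Consider followers who buy quantities $\xi(x),\zeta(x)\ge0$, linear in $x$, at prices $p$ and $s$. Suppose that their constraints and the maps $\xi,\zeta$ are rational. The game is a *$(V,H)$-gadget* if there is a rational $\bar p>0$ such that:

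- **(G1)** for some prices $(p,0)$ with $0\le p\le\bar p$, some v-GNE pays at least $V$;
- **(G2)** for all prices with $0\le p\le s\le30\bar p$, every v-GNE pays at most $60$;
- **(G3)** $33\,\bar p\,\max\{\xi(x),\zeta(x)\}\le HV$ for every feasible $x$. □

An algorithm *achieves factor $\Gamma$* on a class of games if, on each of them, it returns $y\in\mathcal Y$ with $\max_{x\in\mathcal S(y)}x^\top Cy\ge R^*/\Gamma$.

We use the following consequence of Håstad's theorem [17]. Given a formula with $m$ clauses, each on three distinct variables, it is NP-hard to distinguish whether it is satisfiable or every assignment violates at least $m/10$ clauses.

**Lemma 5.** Fix a $(V,H)$-gadget of angle $\varphi$. Unless P = NP, no polynomial-time algorithm achieves a factor $\Gamma<V/60$ on games of angle $\varphi$ and reneging ratio at most $H$. This holds already for games consisting of the gadget and one further follower with linear cost. □

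*Proof.* Given a formula, create one good for each literal $\lambda$, with price $y_\lambda\in[0,\bar p]$. Let $\deg v$ be the number of clauses containing the variable $v$.

The gadget's followers no longer pay the leader directly. A new follower chooses $w_j\ge0$ for each clause $j$ and $w'_\lambda\ge0$ for each literal, subject to the coupling constraints

$$\sum_jw_j=\xi(x),\qquad w'_v+w'_{\neg v}=\zeta(x)\quad\text{for every }v.$$

For $\lambda\in\{v,\neg v\}$, this follower buys $\sum_{j\ni\lambda}w_j+(10\deg v/m)\,w'_\lambda$ units of good $\lambda$. Its only cost is its payment. The Jacobian of the new game is that of the gadget padded with zeros, so the angle is still $\varphi$.

For fixed $x$, the least possible payment is $p(y)\xi(x)+s(y)\zeta(x)$, where

$$p(y)=\min_j\sum_{\lambda\in j}y_\lambda,\qquad s(y)=\frac{10}m\sum_v\deg v\,\min\{y_v,y_{\neg v}\}\le30\bar p.$$

Minimize the left side of (1) over the new follower's components of the test point. This shows that $(x,w,w')$ is a v-GNE exactly when $(w,w')$ attains the least payment and $x$ is a v-GNE of the gadget at prices $(p(y),s(y))$.

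Suppose the formula is satisfiable. Give the false literals price $0$ and the true literals a common price. Then $s(y)=0$, and $p(y)$ can take any value in $[0,\bar p]$. By (G1), $R^*\ge V$. The total quantity bought is always $3\xi+30\zeta$, so (G3) gives $P\le HV\le HR^*$ on the feasible set. The game thus belongs to the stated class. An algorithm with factor $\Gamma<V/60$ returns a price at which some v-GNE pays more than $60$. By (G2), that price satisfies $p(y)>s(y)$.

Suppose instead that every assignment violates at least $m/10$ clauses. Given any $y\in\mathcal Y$, set the more expensive literal of each variable to true, breaking ties arbitrarily. Each violated clause $j$ satisfies $p(y)\le\sum_{v\in j}\min\{y_v,y_{\neg v}\}$. Summing over the violated clauses gives $p(y)\le s(y)$.

We can therefore distinguish the two cases by running the algorithm for its polynomial time bound and accepting exactly when it outputs $y\in\mathcal Y$ with $p(y)>s(y)$. ∎

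### B. Three gadgets

In this subsection $H$ is sufficiently large. The first gadget is a congestion game with priorities, in which follower $k$ is congested only by the followers $l\le k$.

**Lemma 6.** For $0\le\varphi<\pi/2$, there is a $(V,H)$-gadget of angle $\varphi$ with rational affine $F$ and $V\ge c_\varphi(\log H)^{1+2\varphi/\pi}$. □

*Proof.* Let $\ell=\lfloor\log_4(H/66)\rfloor$. Choose a rational $\alpha$ between $(1-1/\ell)\,2\varphi/\pi$ and $2\varphi/\pi$, and let $c_j$ be the coefficients of $W_\alpha$. There are scalar followers $0,1,\dots,\ell$, with constraints $0\le x_k\le x_0\le1$. Define quadratic costs by $F_0=0$ and $F_k=-v_k$, where

$$v_k(x)=1+\sum_{l=1}^kc_{k-l}(1-x_l)\in[1,k+1].$$

Set $\xi=x_0$ and $\zeta=\sum_{k\ge1}4^{k-1}x_k$. The Jacobian is $\mathrm{diag}(0,W_\alpha)$, so the angle is $\varphi$ by Lemma 3.

Let $x=\frac12\mathbf 1$ and $\bar p=\sum_kv_k(x)=\ell+\frac12\mathbf 1^\top W_\alpha\mathbf 1$. At prices $(\bar p,0)$, the left side of (1) equals $\sum_kv_k(x)(z_0-z_k)\ge0$. So (G1) holds with

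$$V=\bar p/2\ge\ell/2+\alpha\ell^{1+\alpha}/8\ge c_\varphi(\log H)^{1+2\varphi/\pi}.$$

Condition (G3) follows from $66\cdot4^\ell\le H$.

For (G2), let $x$ be a v-GNE at prices $0\le p\le s$, and put $\pi_k=4^{k-1}s$. For $k\ge1$, a positive $x_k$ can be decreased, so

$$x_k>0\ \Longrightarrow\ \pi_k\le v_k(x).\tag{14}$$

If $x_1=\dots=x_\ell=0$, then $px_0=0$ by (1), and nothing is paid. Otherwise (14) gives $s\le2$, so $p\xi\le2$. It remains to bound $s\zeta=\sum_k\pi_kx_k$.

If $s\ge\frac12$, then (14) forces $x_k=0$ for $k\ge3$. Hence $s\zeta\le v_1+v_2\le5$.

If $s<\frac12$, then $x_0=1$. Otherwise, raising $x_0$ and $x_1$ together would violate (1), since $p+s-v_1<0$. Let $j$ be the largest index with $\pi_j<1$. For $k\le j$ we have $\pi_k<v_k$, and hence $x_k=1$. For $k=j+i$ with $i\ge1$, it follows that $v_k\le1+i$, while $\pi_k\ge4^{i-1}$. By (14), $x_k=0$ for $i\ge2$. Hence $s\zeta\le\frac43+2$. ∎

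The second gadget is a zero-sum contest. The leader profits by supplying one side for free and charging the other.

**Lemma 7.** For $0<\varphi<\pi/2$, there is a $(V,H)$-gadget of angle $\varphi$ with two scalar followers, smooth costs and $V\ge c_\varphi H^{\sin\varphi}$. □

*Proof.* Let $B=\lfloor H/66\rfloor$. Choose a positive rational $\sigma$ with $\sin\varphi-1/\log H\le\sigma\le\sin\varphi$. On $[1/B,B]^2$, set

$$r=(x_2/x_1)^\sigma,\qquad J_1=-J_2=r/\sigma,\qquad\xi=x_1,\qquad\zeta=x_2.$$

Then $F=(-r/x_1,-r/x_2)$. With $Z=\mathrm{diag}(1/x_1,1/x_2)$,

$$\nabla F=r\,Z\begin{bmatrix}1+\sigma&-\sigma\\ \sigma&1-\sigma\end{bmatrix}Z.$$

The diagonal is positive, so each cost is convex in its own variable. The matrix is $\varphi$-sectorial because $\sigma^2\le\tan^2\varphi\,(1-\sigma^2)$.

At prices $(B^\sigma,0)$, the point $(1,B)$ is a v-GNE. Thus (G1) and (G3) hold with $V=B^\sigma\ge\frac12B^{\sin\varphi}$ and $\bar p=\lceil B^\sigma\rceil\le\min\{B,2V\}$.

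For (G2), let $x$ be a v-GNE at prices $0\le p\le s\le30B$. If $x_2>x_1$, then $x_1$ can be increased and $x_2$ can be decreased. By (1), $p\ge r/x_1>r/x_2\ge s$, a contradiction. Hence $r\le1$. A follower above its lower bound pays at most $r\le1$, and a follower at its lower bound pays at most $30$. ∎

**Lemma 8.** There is a $(V,H)$-gadget of angle $\pi/2$ with rational affine $F$ and $V=\lfloor H/33\rfloor$. □

*Proof.* Let $x_1\in[0,1]$ and $x_2\in[0,V]$, with $J_1=-x_1x_2$ and $J_2=(x_1-1)x_2$. Set $\xi=x_1$, $\zeta=x_2$ and $\bar p=V$. The map $F=(-x_2,\,x_1-1)$ has a skew-symmetric Jacobian. At prices $(V,0)$, the point $(1,V)$ is a v-GNE, which gives (G1). Condition (G3) is $33V\le H$.

Let $x$ be a v-GNE at prices $0\le p\le s$. If $s=0$, nothing is paid. If $x_2=0$, then (1) gives $px_1=0$, and again nothing is paid. Otherwise (1) gives $0<s\le1-x_1$. Then $x_1$ can be increased, so $x_2\le p\le s\le1$ and the payment is at most $2$. ∎

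### C. The hardness result

**Theorem 2.** For every $\varphi\in[0,\pi/2]$ there are $c_\varphi>0$ and $H_\varphi$ with the following property. For each fixed $H\ge H_\varphi$, unless P = NP, no polynomial-time algorithm achieves factor $\Gamma$ on the games of angle $\varphi$ and reneging ratio at most $H$, where:

(i) $\Gamma=c_\varphi(\log H)^{1+2\varphi/\pi}$ if $\varphi<\pi/2$, even when $F$ is affine;

(ii) $\Gamma=c_\varphi H^{\sin\varphi}$ if $0<\varphi<\pi/2$, even when all costs are linear except two that depend only on $\varphi$ and $H$;

(iii) $\Gamma=c_\varphi H$ if $\varphi=\pi/2$, even when $F$ is affine.

In all cases, $\mathcal Y$ may be taken to be a box and all demands to be nonnegative. □

*Proof.* Apply Lemma 5 to the gadgets of Lemmas 6, 7 and 8, respectively. ∎

## V. Conclusion

For a revenue-maximizing leader facing a monotone game, logarithmically many Nash equilibrium computations give a global guarantee whose leading exponent cannot be improved in polynomial time unless P = NP. With quadratic costs and a fixed angle $\varphi<\pi/2$, the loss is polylogarithmic in $H$, with exponent $1+2\varphi/\pi$. With general smooth costs, any fixed positive angle makes the worst-case loss polynomial, with exponent $\sin\varphi$.

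The bounds match up to constants at $\varphi=0$ and $\varphi=\pi/2$. In between, they differ by a factor $\log\log H$ for quadratic costs and $(\log H)^{1-\sin\varphi}$ for smooth costs. We leave these gaps open. Our analysis uses the fact that the leader receives what the followers pay, and it does not cover arbitrary leader objectives.

## References

[1] F. Fabiani, M. A. Tajeddini, H. Kebriaei, and S. Grammatico, "Local Stackelberg equilibrium seeking in generalized aggregative games," arXiv:2006.03916, 2020.

[2] P. D. Grontas, G. Belgioioso, C. Cenedese, M. Fochesato, J. Lygeros, and F. Dörfler, "BIG Hype: Best intervention in games via distributed hypergradient descent," *IEEE Transactions on Automatic Control*, 2024.

[3] M. Maljkovic, G. Nilsson, and N. Geroliminis, "On decentralized computation of the leader's strategy in bi-level games," arXiv:2402.14449, 2024.

[4] N. Sugishita and M. Carvalho, "Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable," arXiv:2510.21126.

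[5] S. Roch, G. Savard, and P. Marcotte, "An approximation algorithm for Stackelberg network pricing," *Networks*, vol. 46, no. 1, pp. 57–67, 2005.

[6] M.-F. Balcan, A. Blum, and Y. Mansour, "Item pricing for revenue maximization," in *ACM Conference on Electronic Commerce*, 2008.

[7] P. Briest, M. Hoefer, and P. Krysta, "Stackelberg network pricing games," in *STACS*, 2008, arXiv:0802.2841.

[8] T. Böhnlein, S. Kratsch, and O. Schaudt, "Revenue maximization in Stackelberg pricing games: Beyond the combinatorial setting," *Mathematical Programming*, vol. 187, pp. 653–695, 2021.

[9] D. Aussel, D. Salas, and M. Schmidt, "Are single-leader-multi-follower problems particular cases of bilevel optimization?" arXiv:2610.23458, 2026.

[10] G. Perakis, "The 'price of anarchy' under nonlinear and asymmetric costs," *Mathematics of Operations Research*, vol. 32, no. 3, pp. 614–628, 2007.

[11] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

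[12] S. Chawla, J. Hartline, and R. Kleinberg, "Algorithmic pricing via virtual valuations," in *ACM Conference on Electronic Commerce*, 2007.

[13] I. C. Gohberg and M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*. American Mathematical Society, 1969.

[14] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[15] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Computational Mathematics and Mathematical Physics*, vol. 20, no. 5, pp. 223–228, 1980.

[16] A. Nemirovski, "Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM Journal on Optimization*, vol. 15, no. 1, pp. 229–251, 2004.

[17] J. Håstad, "Some optimal inapproximability results," *Journal of the ACM*, vol. 48, no. 4, pp. 798–859, 2001.
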